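# A Commutation Law for Spike-triggered Covariance: Fitting Quadratic Subunit Models with Unknown Output Nonlinearity

Claude

*Autonomous unpublished manuscript*

## Abstract

The spike-triggered average (STA) recovers the filter of a linear-nonlinear neuron without knowledge of its nonlinearity. The corresponding method for subunit models, convolutional spike-triggered covariance (STC) analysis, assumes an exponential output nonlinearity and solves a non-convex problem. Here we show that both can be avoided. For quadratic subunits driven by Gaussian white noise, the STA and STC satisfy an exact linear equation in the model's kernels, in which the output nonlinearity does not appear. We prove that this equation identifies the model. Fix any measurable output nonlinearity that satisfies a growth condition and is not affine on a specified half-line; it need not be monotone or continuous. Then, for almost every one-dimensional model with sufficiently wide pooling and fewer subunit types than filter taps, the STA and STC determine every filter, and every pooling weight up to one common factor. The estimator uses only linear algebra and converges at rate $N^{-1/2}$ under a moment condition on the spike counts. The subunit structure is essential, since the same moments do not identify an unstructured quadratic model. Finally, for polynomial subunits of degree $q$ and a monotone Lipschitz output nonlinearity, moments up to order $3q-2$ determine the pooled input, up to scale, of any cell that responds to two sufficiently distant pixels.

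## 1 Introduction

Spike-triggered analysis rests on an invariance. Under Gaussian white noise, the STA of a linear-nonlinear (LN) neuron is proportional to its filter whatever the nonlinearity [1, 2]. The STC extends this to a low-dimensional subspace of filters [3, 4]. Many sensory neurons, however, pool large numbers of overlapping nonlinear subunits [5, 6]. With two or more subunit types the shifted filters typically span the whole stimulus space, so knowing their span tells us nothing.

Wu, Park and Pillow [7] set out to build a moment-based theory for these LN-LN cascades. They observed that quadratic subunits followed by an exponential nonlinearity form a generalized quadratic model, whose kernels are explicit functions of the STA and STC [8]. They estimated the subunits by a non-convex decomposition of those kernels. They also studied the uniqueness of the decomposition for one subunit type, and for several types with shared pooling weights. Their link between moments and kernels relies on the exponential, and other nonlinearities were examined by simulation. It remained open whether the STA and STC determine the subunits when the output nonlinearity is unknown.

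Other approaches leave this question unanswered. Information maximization fits a quadratic kernel under an arbitrary nonlinearity, but needs a non-convex search over the raw data [9]. Methods for hierarchical polynomials recover an inner polynomial approximately, in a high-dimensional limit [10, 11]. The algorithms of [12, 13] for overlapping convolutions assume a linear output, together with known pooling or a large stride. Yang et al. [14] allow an unknown link, and their main guarantees recover the span of the filters from non-overlapping patches.

We answer the question positively, in fixed dimension, for almost every one-dimensional quadratic model with wide enough pooling and fewer types than taps. The STC commutes with the quadratic kernel up to a rank-two term involving the STA. Because subunits are local, the kernel is also banded. We prove that these two facts determine the kernel up to scale and a multiple of the identity, under weak conditions on the nonlinearity. The convolutional structure then yields the subunits, each type with its own pooling weights.

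Several ingredients have precedents. The symmetry argument follows [2, 4]. Recovering a local operator from something it commutes with is an idea from Hamiltonian learning [15, 16] and graph inference [17]. Our decomposition step adapts subspace methods for blind channel identification [18] and simultaneous diagonalization [19]. The extension to polynomial subunits is a moment version of Horowitz's elimination of a link function through ratios of derivatives [20]. The main new step is the uniqueness theorem for an essentially arbitrary nonlinearity (Theorem 2).

## 2 Subunit Model

There are $M$ subunit types, with filters $\mathbf k_m\in\mathbb R^{d_k}$ and pooling weights $\mathbf w_m\in\mathbb R^{d_w}$. We collect these in a vector $\theta$. Put $r=d_k-1\ge1$ and $d=d_w+r$. Positions are numbered from zero, and $\mathbf e_i$ denotes a standard basis vector. The stimulus is $\mathbf x\sim\mathcal N(0,I_d)$, with patches $\mathbf x_{[i]}=(x_i,\dots,x_{i+r})$. The model is

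$$\text{drive:}\qquad h(\mathbf x)=\sum_{m}\sum_{i} w_{mi}\,f(\mathbf k_m\cdot\mathbf x_{[i]}),\tag{1}$$

$$\text{spike rate:}\qquad \mathbb E[y\mid\mathbf x]=g\big(h(\mathbf x)+a\big).\tag{2}$$

The spike count $y\ge0$ need not be Poisson. As in [7], we take $f(t)=\tfrac12t^2+t$. After rescaling filters and weights, this covers every quadratic with nonzero linear and quadratic coefficients. Then

$$h(\mathbf x)=\tfrac12\mathbf x^\top C\mathbf x+b^\top\mathbf x,\qquad C=\sum_m K_m^\top\operatorname{diag}(\mathbf w_m)K_m,\qquad b=\sum_mK_m^\top\mathbf w_m,\tag{3}$$

where the rows of $K_m$ are the shifts of $\mathbf k_m$. The kernel $C$ lies in the space $\mathcal B$ of symmetric matrices with $X_{ij}=0$ for $|i-j|>r$.

The estimator is told neither $g$ nor $a$. A common factor in the pooling weights can be absorbed into $g$, so it cannot be identified.

**Assumption 1.** *The function $g$ is Borel measurable, $0\le g(t)\le g_0e^{\kappa|t|}$ for some constants $g_0,\kappa\ge0$, and $\kappa\|C\|<1$.*

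If $g$ grows more slowly than every exponential, this places no restriction on $C$. We use the mean rate and the unnormalized STA and STC,

$$\bar\lambda=\mathbb E[y],\qquad\mu=\mathbb E[y\,\mathbf x],\qquad\Lambda=\mathbb E[y\,\mathbf x\mathbf x^\top].$$

We write $[X,Y]=XY-YX$. A property holds for *generic* $\theta$ if it holds outside the zero set of a nonzero polynomial.

## 3 Estimator for Subunit Model

**Commutation Law**

**Theorem 1.** *Under Assumption 1,*

$$[\Lambda,C]=b\mu^\top-\mu b^\top.\tag{4}$$

*Proof.* We may assume that $h$ is non-constant, so that $h(\mathbf x)$ has a density. Let $\Gamma$ be an antiderivative of $g$, and let $A$ be antisymmetric. By rotation invariance, $\mathbb E\,\Gamma(h(e^{\tau A}\mathbf x)+a)$ does not depend on $\tau$.

The integrand is differentiable at $\tau=0$ for almost every $\mathbf x$, and Assumption 1 dominates its difference quotients. Hence $\mathbb E[y\,(C\mathbf x+b)^\top A\mathbf x]=0$ for every antisymmetric $A$. This says that $\Lambda C+\mu b^\top$ is symmetric, which is (4). $\square$

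For $C=0$, (4) is the classical statement that the STA is parallel to the filter. In general it is a linear equation for $(C,b)$, and we use it in three steps.

**Step 1: Quadratic Kernel**

Let $P$ be the orthogonal projector onto $\mu^\perp$. Find a traceless $X\in\mathcal B$ of unit Frobenius norm with

$$P[\Lambda,X]P=0.\tag{5}$$

We will show that $X=cC+\alpha I$ with $c\neq0$.

**Step 2: Filters and Pooling Weights**

Let $\ell=2Mr+d_k$, and let $W_j$ be the $\ell\times\ell$ principal block of $X$ starting at position $j$. Form

$$V=\operatorname{span}\{W_{j+1}-W_j:\ r\le j<d_w-\ell\}.$$

Taking differences removes $\alpha I$. Let $V_0$ consist of the matrices in $V$ that vanish outside the central $d_k\times d_k$ block, identified with that block. We will show that $V_0=\operatorname{span}\{\mathbf k_m\mathbf k_m^\top\}$.

Draw $X_1,X_2$ at random from $V_0$, and let $\tilde{\mathbf k}_1,\dots,\tilde{\mathbf k}_M$ be unit eigenvectors of $X_1X_2^+$ with nonzero eigenvalues. Then solve the linear system

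$$X=\sum_m\tilde K_m^\top\operatorname{diag}(\tilde{\mathbf w}_m)\tilde K_m+\alpha I\tag{6}$$

for the $\tilde{\mathbf w}_m$ and $\alpha$.

**Step 3: Filter Gains**

With $\tilde b=\sum_m\beta_m\tilde K_m^\top\tilde{\mathbf w}_m$, solve the linear system

$$[\Lambda,X]=\tilde b\mu^\top-\mu\tilde b^\top\tag{7}$$

for $\beta_1,\dots,\beta_M$. Return the filters $\tilde{\mathbf k}_m/\beta_m$ and the weights $\beta_m^2\tilde{\mathbf w}_m$.

With sample moments, linear systems are solved by least squares. Spans, null spaces and pseudoinverses are computed from singular value decompositions truncated at their generic ranks. After one pass through the data, the cost is polynomial in $d$ and independent of the number of trials $N$.

## 4 Identifiability

Let $r_*$ be the largest possible rank of the matrix formed by stacking the $K_m$. When all weights are positive, $C$ is positive semidefinite and its range is the row space of that matrix. It follows that generically $\operatorname{rank}C=r_*$, $b\in\operatorname{range}C$ and $b^\top C^+b\ne0$. Completing the square gives

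$$h(\mathbf x)+a=s+Q(\mathbf x+\xi),\qquad Q(\mathbf x)=\tfrac12\mathbf x^\top C\mathbf x,\quad\xi=C^+b,\quad s=a-Q(\xi).\tag{8}$$

Let $H$ be the open half-line that has endpoint $s$ and contains $a$.

**Assumption 2.** *The function $g$ is not almost everywhere constant on $H$.*

**Assumption 3.** *The function $g$ is not almost everywhere equal to an affine function on $H$.*

Exponential, soft-rectifying, logistic and Gaussian-shaped nonlinearities satisfy both assumptions on every half-line. A hard threshold or a rectifier satisfies both when its threshold lies in $H$. If $C$ is semidefinite, Assumption 2 says only that the firing rate depends on the stimulus.

### 4.1 Identifiability of the Quadratic Kernel

**Theorem 2.** *Let $M\ge1$ and $d_w\ge13d_k$, and fix $g$. For almost every $(\theta,a)$ satisfying Assumptions 1 and 2, we have $\mu\neq0$, and the solutions of (5) in $\mathcal B$ are exactly $\operatorname{span}\{I,C\}$.*

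The exceptional set has to depend on $g$. For a fixed model, the equations $\mu=0$ and $\Lambda=\bar\lambda I$ are finitely many linear constraints on $g$, so some bounded, positive, non-constant $g$ satisfies them.

The proof uses three lemmas, which are proved in the appendix. The first is algebraic.

**Lemma 1.** *Let $d_w\ge13d_k$. For generic $\theta$, the vectors $b$ and $Cb$ are independent. Moreover, if $X\in\mathcal B$ and $\mathbf v^\top[C,X]\mathbf v'=0$ for all $\mathbf v,\mathbf v'$ orthogonal to both $b$ and $Cb$, then $X\in\operatorname{span}\{I,C\}$.*

The second shows that the moments are analytic in $\theta$, even for rough $g$, if we hold $s$ fixed instead of $a$.

**Lemma 2.** *For fixed $s$, the moments $\bar\lambda,\mu,\Lambda$ are real analytic on the open set $\Omega=\{\theta:\operatorname{rank}C=r_*,\ \kappa\|C\|<1\}$.*

The third describes a nearly linear drive. Let $Z\sim\mathcal N(0,1)$, let $\mathrm{He}_j$ be the probabilists' Hermite polynomials, and put

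$$G_j=G_j(t,\sigma)=\mathbb E[g(t+\sigma Z)\,\mathrm{He}_j(Z)],\qquad\bar G=\max_{2\le j\le11}|G_j|.$$

**Lemma 3.** *(a) Fix $C$ and a unit vector $\mathbf u$, and consider the rate $g(t+\sigma(\mathbf u\cdot\mathbf x+\varepsilon Q(\mathbf x)))$. Uniformly for bounded $t$ and small $\sigma,\varepsilon>0$,*

$$\mu=(G_1+O(\varepsilon\bar G))\,\mathbf u+\varepsilon G_2\,C\mathbf u+O(\varepsilon^2\bar G+\varepsilon^4),\tag{9}$$

$$\Lambda=\bar\lambda I+\varepsilon G_1C+(G_2+O(\varepsilon\bar G))\,\mathbf u\mathbf u^\top+\varepsilon G_3(C\mathbf u\mathbf u^\top+\mathbf u\mathbf u^\top C)+O(\varepsilon^2\bar G+\varepsilon^4).\tag{10}$$

*(b) Let $n=1$ under Assumption 2, or $n=2$ under Assumption 3. For every small $\sigma$ there is a point $t$, in a fixed compact subset of $H$, at which $\sigma^n=O(|G_n|)$ and $\bar G=O(\sigma^{-1/4}|G_n|)$.*

*Proof of Theorem 2.* Consider the linear map

$$(X,\mathbf v)\mapsto[\Lambda,X]+\mu\mathbf v^\top-\mathbf v\mu^\top$$

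on $\mathcal B\times\mathbb R^d$. If $\mu=0$, its kernel has dimension at least $d>3$. If $\mu\ne0$, an antisymmetric matrix $E$ satisfies $PEP=0$ exactly when $E=\mathbf v\mu^\top-\mu\mathbf v^\top$ for some $\mathbf v$, which is unique modulo $\mu$. The kernel then has one more dimension than the solution space of (5).

Both $I$ and $C$ solve (5), and they are generically independent. So for generic $\theta$ the conclusion fails exactly when the kernel has dimension at least four. Call such parameters *bad*. Being bad means that certain minors vanish, and these minors are polynomials in $(\mu,\Lambda)$.

*Reduction to a scaling family.* Suppose that the bad parameters satisfying the assumptions have positive measure. Change coordinates from $(\theta,a)$ to $(\theta,s)$. By Fubini's theorem, for some $s$ the corresponding set of $\theta$ has positive measure in some connected component of $\Omega$. By Lemma 2 the minors vanish on that entire component. Choose a generic $\theta$ from the set of positive measure. It satisfies Assumption 2 and the conclusion of Lemma 1.

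For $0<c\le1$ and $\rho>0$, replace each $(\mathbf k_m,\mathbf w_m)$ by $(\mathbf k_m/\rho,\,c\rho^2\mathbf w_m)$, keeping $s$ fixed. This sends $(C,b)$ to $(cC,c\rho b)$. These models form a connected subset of $\Omega$ containing $\theta$, so all of them are bad. Their input to $g$ is

$$s+cQ(\mathbf x+\rho\xi)=t+\sigma\big(\mathbf u\cdot\mathbf x+\varepsilon Q(\mathbf x)\big),\tag{11}$$

where

$$\mathbf u=\frac b{\|b\|},\qquad t=s+c\rho^2Q(\xi),\qquad\sigma=c\rho\|b\|,\qquad\varepsilon=\frac{1}{\rho\|b\|}=\frac{\sigma Q(\xi)}{\|b\|^2(t-s)}.$$

Every pair $(t,\sigma)$ with $t$ in a compact subset of $H$ and $\sigma$ small enough is attained, with $\varepsilon\asymp\sigma$ and $c=\sigma\varepsilon\le1$.

*The nearly linear limit.* Let $\sigma\to0$, choosing $t$ by Lemma 3(b) with $n=1$. The final remainders in (9) and (10) are then $O(\varepsilon^2\sigma^{-1/4}|G_1|)$. In particular $\mu/G_1\to\mathbf u$, so $\mu\neq0$.

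Let $\Pi$ be the projector onto $\{\mu,C\mathbf u\}^\perp$. It converges to the projector $\Pi_0$ onto $\{b,Cb\}^\perp$. Applying $\Pi$ to (9) gives $\Pi\mathbf u=O(\varepsilon^2\sigma^{-1/4})$. Applying $\Pi$ to (10) then gives

$$\Pi(\Lambda-\bar\lambda I)=\varepsilon G_1\big(\Pi C+O(\sigma^{1/2})\big).\tag{12}$$

Each of these models is bad, so (5) has a solution $X_\sigma\in\mathcal B$ of unit norm that is orthogonal to $I$ and $C$. Since $\Pi P=\Pi$, we have $\Pi[\Lambda,X_\sigma]\Pi=0$. By (12) and its transpose, $\Pi[C,X_\sigma]\Pi\to0$.

Any limit point $X$ of the $X_\sigma$ therefore satisfies $\Pi_0[C,X]\Pi_0=0$. It also has unit norm and is orthogonal to $I$ and $C$. This contradicts Lemma 1. $\square$

### 4.2 Identifiability of the Subunits

The next lemma, proved in the appendix, justifies Step 2. The pooling weights may differ between types and may have either sign.

**Lemma 4.** *Let $M<d_k$ and $d_w\ge2(M+1)^2d_k$. For generic $\theta$ and every $X=cC+\alpha I$ with $c\ne0$, we have $V_0=\operatorname{span}\{\mathbf k_m\mathbf k_m^\top\}$. Given the filters, the system (6) has a unique solution.*

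**Theorem 3.** *Let $M<d_k$ and $d_w\ge4(M+1)^2d_k$, and fix $g$. For almost every $(\theta,a)$ satisfying Assumptions 1 and 2, the following hold up to a relabeling of the types.*

1. *Steps 1 and 2 recover each $\mathbf k_m$ and each $\mathbf w_m$ up to a nonzero factor.*
2. *If Assumption 3 also holds, Step 3 recovers each $\mathbf k_m$ exactly, and all the $\mathbf w_m$ up to one common nonzero factor.*
3. *If $\mathbb E[y^2(1+\|\mathbf x\|^4)]<\infty$, the sample STA and STC from $N$ independent trials give these quantities with error $O_P(N^{-1/2})$.*

*Proof.* By Theorem 2, Step 1 returns $cC+\alpha I$ with $c\neq0$. Let $F$ be the matrix whose columns are the filters, which are generically independent. By Lemma 4, $X_j=FD_jF^\top$ with $D_j$ diagonal, so $X_1X_2^+=FD_1D_2^{-1}F^+$. Almost surely this matrix has $M$ distinct nonzero eigenvalues, and the filters are the corresponding eigenvectors.

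Thus $\tilde{\mathbf k}_m=\beta_m\mathbf k_m$ for some $\beta_m\ne0$, and (6) gives $\tilde{\mathbf w}_m=c\,\mathbf w_m/\beta_m^2$. This proves the first claim.

By Theorem 1, these $\beta_m$ solve (7). They are the only solution if $\mu$ and the $M$ vectors $K_m^\top\mathbf w_m$ are independent, so it remains to check this.

Generically, $Cb$ and the vectors $K_m^\top\mathbf w_m$ are independent. To see this, take every $\mathbf k_m=\mathbf e_0$, so that $b=\sum_m\mathbf w_m$ and $Cb$ is its entrywise square. Choose $b$ with distinct nonzero entries in the first $d_w$ positions, and choose $\mathbf w_2,\dots,\mathbf w_M$ to extend $\{b,Cb\}$ to an independent set.

Now suppose that $\mu\in\operatorname{span}\{K_m^\top\mathbf w_m\}$ on a set of positive measure satisfying Assumptions 1 and 3. This is again the vanishing of analytic minors. By the reduction in the proof of Theorem 2, it holds along the whole family (11) of some generic model satisfying those assumptions.

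The span is constant along that family and contains $\mathbf u$. Take $\mathbf v$ orthogonal to the span with $\mathbf v^\top C\mathbf u=1$, and choose $t$ by Lemma 3(b) with $n=2$. Then (9) gives

$$\mathbf v^\top\mu=\varepsilon G_2\big(1+O(\sigma^{3/4})\big)\ne0$$

for small $\sigma$. This contradiction proves the second claim.

For the third claim, the sample moments have error $O_P(N^{-1/2})$. Obtain $X_1$ and $X_2$ by projecting two fixed Gaussian matrices onto the estimate of $V_0$. At the population moments, every truncated singular value decomposition separates zero from nonzero singular values. Every eigenvalue that is used is simple, and every linear system has full column rank. The output is therefore locally Lipschitz in $(\mu,\Lambda)$, up to the stated symmetries. $\square$

## 5 Limits and Extensions

### 5.1 The exponential formula under mismatch

Let $\Sigma=\Lambda/\bar\lambda-\mu\mu^\top/\bar\lambda^2$ be the centered STC. The closed-form kernel estimate of [7, 8] converges to $I-\Sigma^{-1}$. For other smooth nonlinearities, this limit does not even have the support of a subunit kernel.

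**Proposition 1.** *Let $g$ be positive and twice continuously differentiable, and let $d_w\geq 2$. For almost every $(\theta,a)$ that satisfies Assumption 1 and for which $\log g$ is not affine on $H$, we have $I-\Sigma^{-1}\notin\mathcal B$.*

*Proof.* By the reduction in Section 4.1, it suffices to show that the corner entry of $\Sigma^{-1}$ is nonzero somewhere in the family (11). Fix $t\in H$ with $(\log g)''(t)\ne0$. As $\sigma\to0$,

$$\bar\lambda\to g(t),\qquad G_1=\sigma g'(t)+o(\sigma),\qquad G_2=\sigma^2g''(t)+o(\sigma^2),\qquad \bar G=O(\sigma^2).$$

Lemma 3(a) then gives

$$I-\Sigma^{-1}=\sigma^2(\log g)''(t)\,\mathbf u\mathbf u^\top+(\varepsilon G_1/\bar\lambda)\,C+o(\sigma^2).$$

We have $C_{0,d-1}=0$, while $u_0u_{d-1}\ne0$ generically. $\square$

### 5.2 Necessity of the subunit structure

Locally, the commutation law is the only constraint that the STA and STC place on a nondegenerate quadratic drive.

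**Proposition 2.** *Let $g$ be continuous and bounded between positive constants. Suppose that $C$ has distinct nonzero eigenvalues and that $b$ is orthogonal to none of its eigenvectors. Let $(C',b')$, with $C'$ symmetric, be sufficiently close to $(C,b)$ and satisfy $[\Lambda,C']=b'\mu^\top-\mu b'^\top$. Then $(C',b')$ produces the same $\bar\lambda,\mu,\Lambda$ under some positive output nonlinearity.*

*Proof.* Regard the moments as the functional $p\mapsto\mathbb E[g(h+a)\,p]$ on polynomials of degree at most two. Work in an eigenbasis of $C$, with eigenvalues $c_i$. Equation (4) says that this functional annihilates the space $\mathcal A_h$ spanned by the $d(d-1)/2$ independent polynomials

$$(c_j-c_i)x_ix_j+b_jx_i-b_ix_j,\qquad i<j.$$

Theorem 1 holds for every bounded nonlinearity, so $\mathbb E[p\mid h]=0$ for all $p\in\mathcal A_h$.

Conversely, suppose that $\mathbb E[p\mid h]=0$. After subtracting an element of $\mathcal A_h$, we may write $p=p_*+\sum_i(v_ix_i+z_ix_i^2)$. Under the Gaussian tilted by $e^{\tau h}$, the coordinate $x_i$ has mean $\tau b_i/(1-\tau c_i)$ and variance $1/(1-\tau c_i)$. The tilted mean of $p$ is thus a rational function of $\tau$, and it vanishes near zero. Its double poles force $z_i=0$, its simple poles force $v_i=0$, and then $p_*=0$.

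By duality, there are bounded continuous functions $g_1,\dots,g_{2d+1}$ whose functionals form a basis of $\mathcal A_h^\perp$. By continuity and Theorem 1, they also give a basis of $\mathcal A_{h'}^\perp$ when the drive is a nearby quadratic $h'$. The functionals of $(g,h)$ and $(g,h')$ are close to each other, and both lie in $\mathcal A_{h'}^\perp$. Adding a small combination of the $g_j$ to $g$ therefore matches the original moments and keeps the rate positive. $\square$

The hypotheses on $(C,b)$ are generic when $M\ge2$ and $d_w\ge r$, as one sees by taking $\mathbf k_1=\mathbf e_0$ and $\mathbf k_2=\mathbf e_r$. Counting equations shows that the solutions $(C',b')$ form a space of dimension at least $2d$, so an unstructured quadratic model is not identified. Bandedness still leaves the alternatives $(C+\alpha I,\ b+\alpha'\mu)$. Steps 2 and 3 use the convolutional structure to exclude them.

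### 5.3 Energy models

The complex-cell model $f(t)=\tfrac12t^2$ has $b=\mu=0$, so Theorem 2 does not cover it. In this case we take $P=I$, and one generic set of models works for all monotone Lipschitz nonlinearities at once.

**Proposition 3.** *Let $b=0$, let $g$ be nondecreasing and Lipschitz, and let the rate be non-constant. Write $z_i$ for the coordinates of $\mathbf x$ in an eigenbasis of $C$, and put $\gamma=\min_{i\ne j}\mathbb E[g'(h+a)z_i^2z_j^2]>0$. Then*

$$\|[\Lambda,X]\|_F\ge\gamma\,\|[C,X]\|_F\qquad\text{for every }X.$$

*In particular, if $d_w\geq13d_k$ and $\theta$ is generic, the solutions of $[\Lambda,X]=0$ in $\mathcal B$ are exactly $\operatorname{span}\{I,C\}$.*

*Proof.* Reflecting each $z_i$ shows that $\Lambda$ is diagonal in this basis. The rotation field $z_i\partial_j-z_j\partial_i$, applied to $g(h+a)z_iz_j$, has mean zero. This gives

$$\Lambda_{ii}-\Lambda_{jj}=(c_i-c_j)\,\mathbb E[g'(h+a)z_i^2z_j^2].$$

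Compare the two commutators entry by entry, and apply the second half of the proof of Lemma 1. $\square$

### 5.4 Polynomial subunit nonlinearities

Higher moments handle polynomial subunits without any genericity condition. Let $\mathcal P$ be the span of the non-constant monomials of degree at most $q$ whose variables lie in a single patch. Up to an additive constant, $\mathcal P$ contains the drive (1) for any number of types, each with its own polynomial nonlinearity of degree at most $q$. For $p\in\mathcal P$, consider the linear equations

$$\mathbb E\Big[y\big((x_i\psi-\partial_i\psi)\,\partial_jp-(x_j\psi-\partial_j\psi)\,\partial_ip\big)\Big]=0\tag{13}$$

for all $i,j$ and all polynomials $\psi$ of degree at most $\nu$. They involve spike-triggered moments of order at most $q+\nu$. The case $q=2$, $\nu=0$ is the commutation law.

**Theorem 4.** *Let $h\in\mathcal P$ depend on two pixels that are more than $2r$ apart. Let $g$ be Lipschitz, and let the rate be non-constant. Then for some finite $\nu$, the solutions of (13) are exactly the multiples of $h$. If $g$ is monotone, $\nu=2q-2$ suffices.*

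*Proof.* Gaussian integration by parts turns the left side of (13) into $\mathbb E[g'(h+a)\,\psi J_{ij}]$, where

$$J_{ij}=\partial_ih\,\partial_jp-\partial_jh\,\partial_ip.$$

So $h$ is a solution. If $g$ is monotone, taking $\psi=J_{ij}$ gives $g'(h+a)J_{ij}=0$ almost everywhere. For general $g$, the solution spaces decrease with $\nu$ and eventually stabilize. The same conclusion then follows from the density of polynomials in Gaussian $L^2$.

Since $g'(h+a)\neq0$ with positive probability, each polynomial $J_{ij}$ vanishes identically. Let $i$ and $j$ be the two distant pixels. The equal ratios $\partial_ip/\partial_ih$ and $\partial_jp/\partial_jh$ involve disjoint sets of variables, so both equal a constant $c$. Now $J_{il}=0$ gives $\partial_lp=c\,\partial_lh$ for every $l$. Hence $p=ch$. $\square$

The Hessian of $h$ at the origin has the form (3), with weights $f_m''(0)\mathbf w_m$, where $f_m$ is the nonlinearity of type $m$. When these factors are nonzero, Step 2 recovers the filters under the conditions of Lemma 4.

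## 6 Conclusion

The invariance behind the STA extends to quadratic subunit models. Under the conditions of Theorem 3, the STA and STC determine the filters and pooling weights without a model of the output nonlinearity or the spiking noise, and without non-convex optimization. Once the drive is known, estimating $g$ is a one-dimensional regression.

The results assume Gaussian white noise and one-dimensional convolution. We have not bounded how the constant in the $N^{-1/2}$ rate depends on the model, and it may be large. We make no claim of statistical efficiency, and the estimator has not been tested on data.

## 7 Appendix

### 7.1 Proof of Lemma 1

*Reduction to exact commutation.* Consider the index pairs $\{0,1\}$, $\{6d_k,6d_k+1\}$ and $\{12d_k,12d_k+1\}$. Generically, the restrictions of $b$ and $Cb$ to each pair are independent. One example is a single active type with $\mathbf k=\mathbf e_0$ and distinct nonzero weights, where $b_i=w_i$ and $(Cb)_i=w_i^2$.

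The matrix $E=[C,X]$ vanishes at distance greater than $2r$ from the diagonal. Let $j\le j'\le j+2r$. At most one of the three pairs meets the interval $[j-2r,\,j+4r]$, so at least two do not. Add to $\mathbf e_j$ a vector supported on one of these two, and to $\mathbf e_{j'}$ a vector supported on the other, so that the results $\mathbf v,\mathbf v'$ are orthogonal to $b$ and $Cb$. Then $0=\mathbf v^\top E\mathbf v'=E_{jj'}$. Hence $[C,X]=0$.

*The banded matrices that commute with $C$.* We must show that these generically form a space of dimension two. This is a rank condition, so one example suffices. Take a single active type with $w_i=i+1$ and $\mathbf k=\mathbf e_0+\eta(\mathbf e_1+\mathbf e_r)$. If $r=1$, take $\mathbf k=\mathbf e_0+\eta\mathbf e_1$ instead. Then

$$C=D+\eta A+\eta^2B,$$

where $B\in\mathcal B$ and:

- $D$ is diagonal, with $D_i=i+1$ for $i<d_w$ and $D_i=0$ otherwise.
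- $A$ is symmetric, and its only nonzero entries on or above the diagonal are $A_{i,i+1}=A_{i,i+r}=i+1$ for $i<d_w$.

Suppose that, along a sequence $\eta\to0$, some $X\in\mathcal B$ of unit norm commutes with $C$ and is orthogonal to $I$ and $C$. Entrywise,

$$(D_i-D_j)X_{ij}+\eta[A,X]_{ij}+\eta^2[B,X]_{ij}=0.\tag{14}$$

If $i<j$ and $i<d_w$, then $D_i\ne D_j$, so $X_{ij}=O(\eta)$. If $d_w\le i<j$, use (14) at the entry $(i-r,j)$, which lies outside the band. It gives $[A,X]_{i-r,j}=O(\eta)$. Since $i-r+1<d_w$, every term of that commutator except $A_{i-r,i}X_{ij}$ is already known to be $O(\eta)$. So $X_{ij}=O(\eta)$ in this case too.

Write $X=F+\eta Y$, with $F$ diagonal and $Y$ off-diagonal and bounded. Pass to a subsequence along which both converge, and use the same letters for the limits. For $i<j$ with $i<d_w$, (14) gives

$$Y_{ij}=A_{ij}S_{ij},\qquad S_{ij}=\frac{F_i-F_j}{D_i-D_j}.$$

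For $j-i>r$, it gives $[A,Y]_{ij}=0$. When also $i+r<d_w$, this reads

$$\sum_{i<l<j}A_{il}A_{lj}\,(S_{lj}-S_{il})=0.\tag{15}$$

Taking $j=i+2r\le d-1$ gives $S_{i,i+r}=S_{i+r,i+2r}$. So $F_i$ is an affine function of $D_i$ on each residue class modulo $r$. If $r=1$, there is only one class.

For $r\ge2$, fix $0\le i<r$ and compare the classes of $i$ and $i+1$. Subtracting an affine function of $D$ from $F$ preserves (15). We may therefore assume that $F=0$ on the first class and $F=\alpha D+\alpha'$ on the second. With $j=i+r+1$, (15) becomes

$$\alpha r\,(2i+r+3)+\alpha'(r-1)=0.$$

The same equation holds with $i+r$ in place of $i$, so $\alpha=\alpha'=0$. All classes therefore share one affine function.

In both cases $F\in\operatorname{span}\{I,D\}$. But $F$ has unit norm and is orthogonal to $I$ and $D$, a contradiction. $\square$

### 7.2 Proof of Lemma 2

Fix $\theta_0\in\Omega$, with kernel $C_0$. The rank of $C$ is constant nearby, so $\xi=C^+b$ is analytic.

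There is also an analytic matrix $S(\theta)$ with $S(\theta_0)=I$ and $S^\top CS=C_0$. To construct it, choose an orthonormal basis in which $C_0=\operatorname{diag}(A_0,0)$ with $A_0$ invertible. Block elimination takes $C$ to $\operatorname{diag}(A,0)$, because the Schur complement vanishes at constant rank. The principal square root $(A^{-1}A_0)^{1/2}$ then takes $A$ to $A_0$ by congruence.

Let $\varphi$ be the standard Gaussian density. For any polynomial $p$, substituting $\mathbf x=S\mathbf z-\xi$ gives

$$\mathbb E[y\,p(\mathbf x)]=\int g\big(s+\tfrac12\mathbf z^\top C_0\mathbf z\big)\,p(S\mathbf z-\xi)\,\varphi(S\mathbf z-\xi)\det S\;d\mathbf z.$$

The argument of $g$ no longer depends on $\theta$, and the other factors extend holomorphically to a complex neighborhood of $\theta_0$. Since $\kappa\|C_0\|<1$, the integrand is dominated on a small such neighborhood by a constant times $e^{-\delta\|\mathbf z\|^2}$, for some $\delta>0$. The integral is therefore holomorphic. $\square$

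### 7.3 Proof of Lemma 3

(a) Put $\gamma(z)=g(t+\sigma z)$, which is uniformly $O(e^{|z|})$. Let $\mathcal D=\mathbf u\cdot\mathbf x-\mathbf u\cdot\nabla$ be the Gaussian adjoint of $\mathbf u\cdot\nabla$. We claim that for any fixed polynomial $p$ of degree at most two,

$$\mathbb E\big[\gamma(\mathbf u\cdot\mathbf x+\varepsilon Q)\,p\big]=\sum_{j=0}^3\frac{\varepsilon^j}{j!}\,\mathbb E\big[\gamma(\mathbf u\cdot\mathbf x)\,\mathcal D^j(Q^jp)\big]+O(\varepsilon^4).\tag{16}$$

The region $\|\mathbf x\|>\tfrac12\varepsilon^{-1/10}$ contributes less than any power of $\varepsilon$ to either side. On the ball of radius $\varepsilon^{-1/10}$, the map $\mathbf x\mapsto\mathbf x+\varepsilon Q(\mathbf x)\mathbf u$ is a diffeomorphism onto its image and is close to the identity. Changing variables by this map moves all dependence on $\varepsilon$ from $\gamma$ to the transported density of $p\varphi$.

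Because $\varepsilon\|\mathbf x\|^3\le1$ on the ball, that density has a third-order Taylor expansion in $\varepsilon$. The remainder is bounded by $\varepsilon^4\varphi$ times a fixed polynomial in $\|\mathbf x\|$. Testing against smooth compactly supported functions identifies the coefficients as $\varphi\,\mathcal D^j(Q^jp)/j!$. This proves (16).

The operator $\mathcal D$ raises the Hermite index in the direction $\mathbf u$ by one. The $j$-th expectation in (16) is therefore a fixed linear combination of $G_j,\dots,G_{3j+2}$. In particular, the terms $j=2,3$ are $O(\varepsilon^2\bar G)$.

The coefficients for $j=0,1$ can be computed with smooth $\gamma$. For $p=\mathbf x$ and $p=\mathbf x\mathbf x^\top-I$, Stein's identity says that these terms are the mean gradient and mean Hessian of $\gamma(\mathbf u\cdot\mathbf x)+\varepsilon\gamma'(\mathbf u\cdot\mathbf x)Q(\mathbf x)$. Using $\mathbb E\gamma^{(j)}=G_j$ and $\mathbb E[\gamma^{(j)}\mathbf x]=G_{j+1}\mathbf u$ gives (9) and (10).

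(b) Let $g_\sigma$ be $g$ smoothed by a Gaussian of variance $\sigma^2$, so that $G_j=\sigma^jg_\sigma^{(j)}(t)$. By assumption there is a smooth $\chi$, compactly supported in $H$, with $\int g\chi^{(n)}\ne0$. Hence $\int g_\sigma^{(n)}\chi$ has a nonzero limit. So for some $c_0>0$ and every small $\sigma$, there is a point $t$ in the support of $\chi$ with $|G_n(t,\sigma)|\ge c_0\sigma^n$.

Whenever a point within distance $\sigma$ of $t$ has a value of $|G_n|$ more than twice as large, move $t$ to that point. Each $G_j$ is bounded on compact sets, uniformly for small $\sigma$. The process therefore stops after $O(\log(1/\sigma))$ moves, and $t$ stays in a fixed compact subset of $H$.

At the final point, the function $v(z)=G_n(t+\sigma z,\sigma)$ satisfies $|v|\le2|v(0)|$ on $[-1,1]$. Its derivatives $v^{(j)}(z)=G_{n+j}(t+\sigma z,\sigma)$ are uniformly bounded. The Landau–Kolmogorov inequality on $[-1,1]$ states that, for $j<R$,

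$$\|v^{(j)}\|_\infty\le c_R\,\|v\|_\infty^{1-j/R}\big(\|v\|_\infty+\|v^{(R)}\|_\infty\big)^{j/R}.$$

Taking $R=80$ and $j\le10$ gives $|G_{n+j}|=O(\sigma^{-nj/80}|G_n|)=O(\sigma^{-1/4}|G_n|)$. $\square$

### 7.4 Proof of Lemma 4

*Generic conditions on the filters.* For $z\in\mathbb C\setminus\{0\}$, define $q_z:\mathbb C^{d_k}\to\mathbb C^{d_k}$ by

$$q_z(\mathbf k)_\delta=\sum_jz^jk_jk_{j+\delta},\qquad0\le\delta\le r.$$

Write $k(t)=\sum_jk_jt^j$. The coefficients of $t^{\delta}$ and $t^{-\delta}$ in $k(t)k(z/t)$ are $q_z(\mathbf k)_\delta$ and $z^\delta q_z(\mathbf k)_\delta$. So the homogeneous map $q_z$ vanishes only at the origin. Its fibers are therefore bounded algebraic sets, and hence finite.

Dependent $M$-tuples of vectors in $\mathbb C^{d_k}$ have codimension $d_k-M+1\ge2$. For each $z$, the filters for which $q_z(\mathbf k_1),\dots,q_z(\mathbf k_M)$ are dependent thus have codimension at least two. The union of these sets over $z$ lies in a proper subvariety. So generically these vectors are independent for every $z\ne0$.

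Generically, $\mathbf e_0,\mathbf k_1,\dots,\mathbf k_M$ are also independent, and every first tap $k_{m0}$ is nonzero. We impose the same conditions on the reversed filters.

*The space $V$.* Put $n=\ell+r$, the number of subunit positions that meet a window of length $\ell$. For weights $\mathbf v_{-r},\dots,\mathbf v_{\ell-1}\in\mathbb R^M$, define a symmetric $\ell\times\ell$ matrix by

$$W(\mathbf v)_{i,i+\delta}=\sum_m\sum_jv_{m,i-j}\,k_{mj}\,k_{m,j+\delta}.\tag{17}$$

Each difference $W_{j+1}-W_j$ equals $cW(\mathbf v)$, where $\mathbf v$ is a length-$n$ segment of the differenced pooling weights.

Generically these segments span $\mathbb R^{Mn}$. For an example, let the differenced weights of type $m=1,\dots,M$ be a unit impulse at position $mn-1$. The first $Mn$ segments are then the standard basis vectors, and they are all available because $d_w\ge(M+1)n$. So $V$ is the full range of the map (17).

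*The space $V_0$.* Suppose that $W(\mathbf v)$ vanishes outside its central block, which starts at position $Mr$. Let $\zeta_i=(\mathbf v_{i-r},\dots,\mathbf v_{i-1})\in\mathbb R^{Mr}$. For $0\le i<Mr$, the vanishing of the entries $(i,i),\dots,(i,i+r)$ has the form

$$R_0\mathbf v_i+R_1\zeta_i=0,$$

with matrices that do not depend on $i$. The columns of $R_0$ are $k_{m0}\mathbf k_m$, so $R_0$ is injective. The equation is therefore equivalent to a recursion $\zeta_{i+1}=T\zeta_i$ together with a linear constraint $R_2\zeta_i=0$.

By the Cayley–Hamilton theorem, $\zeta_0$ lies in the $T$-invariant space $U=\bigcap_{i\ge0}\ker(R_2T^i)$. Suppose that $T$ had a nonzero eigenvalue $1/z$ on the complexification of $U$. Its eigenvector would give weights $\mathbf v_i=z^{-i}\mathbf v_0\ne0$ for which (17) vanishes. This means $\sum_mv_{m0}\,q_z(\mathbf k_m)=0$, which we have excluded. So $T$ is nilpotent on $U$, and $\zeta_{Mr}=0$.

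Thus the weights vanish at the $r$ positions before the start of the central block. By reversal, they also vanish at the $r$ positions after its start. The only remaining position that meets the block is $Mr$, so the block equals $\sum_mv_{m,Mr}\mathbf k_m\mathbf k_m^\top$. Conversely, every such matrix belongs to $V_0$.

*Uniqueness in (6).* Suppose that $\sum_mK_m^\top\operatorname{diag}(\mathbf v_m)K_m+\alpha I=0$. The first row gives

$$\sum_mv_{m0}k_{m0}\mathbf k_m+\alpha\mathbf e_0=0,$$

so $\alpha=0$ and every $v_{m0}=0$. The following rows then give $v_{m1}=0$, $v_{m2}=0$, and so on. $\square$
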